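\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Errors in Variables in Dynamic Panel Logit Models\\ with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the dynamic binary logit model with individual and time effects when all regressors may be observed with additive error. The errors are independent of the other variables and the observed regressors have finite exponential moments. Otherwise, the joint distribution of the errors across regressors and periods is unrestricted, and we use no validation data, repeated measurements or outside instruments. We derive moment conditions that are free of the fixed effects and involve the error distribution only through finitely many constants. With six periods after the initial condition, they identify state dependence whenever the true regressors and the fixed effects are bounded. They also identify the slopes, and give a root-$n$ asymptotically normal GMM estimator, if all coefficients are nonzero and the latent distribution is regular at one corner of the regressor support, with the fixed effect taking at least three values there. Without state dependence, the slope can be unidentified under the same distributional conditions for any number of periods. With nonzero coefficients, three periods suffice for a generic latent distribution.
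\end{abstract}

\section{Introduction}

This paper studies the dynamic logit model with fixed effects when the explanatory variables are measured with error, the number of individuals is large, and the number of periods is fixed. We give conditions under which the common parameters can be identified, and estimated at the root-$n$ rate, from one noisy measurement per period. The distribution of the noise and its serial dependence need not be modeled.

The economic question is the one raised by Heckman (1981): does an outcome persist because it affects its own future, or because of unobserved differences between individuals? Fixed effects control for the differences that are constant over time. A mismeasured regressor, such as reported income in a model of labor force participation, leaves behind an unobservable that varies over time and is typically serially correlated. Its persistence can be mistaken for state dependence. Moreover, fixed effects methods rely on variation within individuals, where the share of noise tends to be largest (Griliches and Hausman, 1986).

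The econometric difficulty is that there are two infinite-dimensional nuisance parameters: the joint distribution of the fixed effects and the true regressors, and the distribution of the errors. Without measurement error, Kitazawa (2022) and Honor\'e and Weidner (2025) eliminate the first by explicit moment conditions, an instance of the functional differencing of Bonhomme (2012). These moment functions must be evaluated at the true regressors. However, they are finite sums of exponentials, and independent noise multiplies the mean of an exponential by a constant. After a rescaling, the two basic moment functions involve the same four exponentials. An observable matrix with four columns must therefore have deficient rank at the true parameter, whatever the distribution of the noise.

Our main task is to show that this restriction has identifying power. The usual panel instruments, the regressors of other periods, are invalid when the errors can be arbitrarily correlated over time. We show that state dependence supplies a substitute. Individuals who enter a period in different states respond differently to the same true regressor, so a suitable contrast of past outcomes acts like a second measurement of that regressor.

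All results assume additive errors that are independent of the other variables, and finite exponential moments of the observed regressors. Let $T$ be the number of periods after the initial condition.
\begin{itemize}
\item For $T\geq6$, the state dependence parameter is identified for every bounded distribution of the true regressors and the fixed effects (Theorem~\ref{th:id}).
\item For $T\geq 6$ and nonzero coefficients, the slopes are identified too, and a GMM estimator with finitely many moments is root-$n$ asymptotically normal (Theorems~\ref{th:id} and~\ref{th:gmm}). Here we require that the true regressors are bounded below and have a regular density at that corner of their support. The conditional distribution of the fixed effect must be continuous at the corner and have at least three support points there.
\item State dependence cannot be dropped from the last result. For every $T$, we construct a static model that satisfies its distributional conditions and is observationally equivalent to a model with half the slope and no measurement error (Theorem~\ref{th:static}).
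\item For nonzero coefficients and a generic latent distribution, root-$n$ estimation is possible with $T=3$, without any support condition (Theorem~\ref{th:generic}).
\end{itemize}

For correctly measured regressors, the dynamic logit model with fixed effects was analyzed by Chamberlain (1985) and Honor\'e and Kyriazidou (2000). The moment condition approach has been developed further by Dobronyi, Gu and Kim (2021), Dano (2023), and Dano, Honor\'e and Weidner (2026). In panel regressions with an additive fixed effect, Griliches and Hausman (1986) and Wilhelm (2015) handle measurement error by restricting its dependence over time. In a cross section, identification without side information is studied by Reiers{\o}l (1950) and Schennach and Hu (2013), for regressions with an additive, independent disturbance. For logistic regression, Stefanski and Carroll (1987) treat normal errors, and McShane et al.\ (2001) treat matched case-control studies. Closest to our construction is Huang and Wang (2001), who use estimating functions built from exponentials so that the effect of the noise factors out. Their setting is a cross section with auxiliary information on the errors. We are not aware of an earlier fixed-$T$ identification or root-$n$ result for the dynamic logit model with fixed effects and additive regressor errors of unknown distribution.

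Section~\ref{sec:moments} presents the model and the moment conditions. Section~\ref{sec:id} treats identification, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:conc} concludes. Proofs that are not in the text are in the appendix.

\section{Moment conditions with mismeasured regressors}\label{sec:moments}

\subsection{Model}

We observe a random sample of $n$ individuals and drop the individual index. The data are the binary outcomes $Y=(Y_0,Y_1,\ldots,Y_T)$ and the measurements $X=(X_1,\ldots,X_T)\in\R^{K\times T}$. The true regressors $X^*\in\R^{K\times T}$ and the fixed effect $A\in\R$ are unobserved. Write $Y^{t-1}=(Y_0,\ldots,Y_{t-1})$, let $\Lambda$ be the logistic distribution function, and let $\langle s,x\rangle=\sum_{k,t}s_{kt}x_{kt}$.

\begin{assumption}\label{ass:model}
\begin{enumerate}
\item[(i)] For $t=1,\ldots,T$,
\[
\Pr\big(Y_t=1\mid Y^{t-1},X^*,A\big)=\Lambda\big(X_t^{*\prime}\beta_0+\gamma_0Y_{t-1}+\delta_t+A\big).
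\]
\item[(ii)] $X=X^*+U$, where $U$ is independent of $(Y,X^*,A)$.
\item[(iii)] $\E\exp(c\|X\|)<\infty$ for every $c>0$.
\end{enumerate}
\end{assumption}

By (ii) and (iii), $X^*$ and $U$ also have finite exponential moments. We write $G(s)=\E\,e^{\langle s,U\rangle}$. Nothing else is assumed about $U$. It may be biased, skewed, nonstationary, and dependent across regressors and periods, and some of its entries may be zero. The dependence between $Y_0$, $X^*$ and $A$ is unrestricted.

The parameter of interest is $\theta_0=(\beta_0,\gamma_0)$. The time effects $\delta=(\delta_1,\ldots,\delta_T)'$ are confounded with the mean of $U$ and are treated as nuisance parameters. We call a parameter identified if it has the same value in every structure that satisfies Assumption~\ref{ass:model} and generates the observed distribution. Further assumptions below concern only the true structure, not its competitors.

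\subsection{The moment conditions}

Fix $t\in\{1,\ldots,T-2\}$ and a candidate $\theta=(\beta,\gamma)$. Let $I_{001}$ be the indicator of $(y_t,y_{t+1},y_{t+2})=(0,0,1)$, and similarly for the other patterns. Put
\[
u=\exp\big[(x_{t+1}-x_{t+2})'\beta\big],\qquad v=\exp\big[(x_{t+2}-x_t)'\beta-\gamma y_{t-1}\big],
\]
and define $M_t(y,x,\theta)$ as the $2\times4$ matrix
\[
\begin{pmatrix}
-I_{001}-I_{010}-I_{011}& I_{001}\,u& I_{100}\,v& e^{\gamma}I_{101}\,uv\\
I_{010}& e^{-\gamma}I_{011}\,u& I_{110}\,v& -(I_{100}+I_{101}+I_{110})\,uv
\end{pmatrix}.
\]
Its row sums are $m^{(0)}$ and $uv\,m^{(1)}$, where $m^{(0)}$ and $m^{(1)}$ are the three-period moment functions of Honor\'e and Weidner (2025). Number the columns $i=0,1,2,3$. Column $i$ depends on $x$ only through $\exp\langle\beta d_i',x\rangle$, where
\[
d_0=0,\qquad d_1=\mathbf e_{t+1}-\mathbf e_{t+2},\qquad d_2=\mathbf e_{t+2}-\mathbf e_t,\qquad d_3=d_1+d_2,
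\]
and the $\mathbf e_l$ are the unit vectors in $\R^T$.

As instruments we use the vector $H_t$ of the $2^t$ indicators for the values of $Y^{t-1}$, multiplied by an exponential function of the measurements. For $s\in\R^{K\times T}$, let
\[
C_t(s,\theta)=\E\Big[e^{\langle s,X\rangle}\,H_t\otimes M_t(Y,X,\theta)\Big].
\]
This $2^{t+1}\times4$ matrix is determined by the distribution of the data.

\begin{theorem}\label{th:moments}
Let Assumption~\ref{ass:model} hold. For all $t\leq T-2$ and all $s$,
\[
C_t(s,\theta_0)\,h_t(s)=0,\qquad\text{where}\quad h_{t,i}(s)=\frac{e^{\delta'd_i}\,G(s)}{G(s+\beta_0d_i')},\quad i=0,1,2,3.
\]
In particular, $C_t(s,\theta_0)$ has rank at most three.
\end{theorem}

Since $h_{t,0}=1$, each pair $(t,s)$ adds $2^{t+1}$ equations and three unknown constants. The constants absorb both the noise and the time effects.\footnote{In the model whose only regressors are time effects, Kitazawa (2026) also uses a lagged outcome as an instrument in moment conditions that are linear in transformed parameters.} The theorem follows from Lemma~\ref{lem:factor} below.

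\subsection{Why past outcomes are informative}

Let $g=e^{\gamma_0}$ and $\xi_l=\exp(X_l^{*\prime}\beta_0+\delta_l+A)$. With $p=\xi_{t+1}$ and $q=\xi_{t+2}$, define the positive functions
\begin{align*}
c_1&=\frac{p}{(1+p)(1+q)},& c_2&=\frac{q}{(1+gp)(1+q)},& c_3&=gp\,c_2,\\
b_0&=\frac{p}{(1+p)(1+gq)},& b_1&=p\,b_0,& b_2&=\frac{gpq}{(1+gp)(1+gq)}.
\end{align*}
Write $\Delta=\beta-\beta_0$ and $\Gamma=\gamma-\gamma_0$. For a history $\eta=(y_0,\ldots,y_{t-1})$, let
\[
z_1=\Delta'(X^*_{t+1}-X^*_{t+2}),\quad z_2=\Delta'(X^*_{t+2}-X^*_t)-\Gamma y_{t-1},\quad z_3=z_1+z_2+\Gamma,
\]
\[
B_\eta=\begin{pmatrix}
-c_1-c_2-c_3& c_1e^{z_1}& c_2e^{z_2}& c_3e^{z_3}\\
b_0& b_1e^{z_1-\Gamma}& b_2e^{z_2}& -(b_0+b_1+b_2)e^{z_3-\Gamma}
\end{pmatrix},
\]
and $\Omega_\eta=\Pr(Y^{t-1}=\eta,\,Y_t=0\mid Y_0,X^*,A)$. Let $N_t(s,\theta)$ stack the blocks $\E[e^{\langle s,X^*\rangle}\Omega_\eta B_\eta]$ over all $\eta$.

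\begin{lemma}\label{lem:factor}
Under Assumption~\ref{ass:model},
\[
C_t(s,\theta)=N_t(s,\theta)\;\mathrm{diag}\big[e^{-\delta'd_i}\,G(s+\beta d_i')\big]_{i=0,\ldots,3}.
\]
\end{lemma}

At $\theta_0$ the rows of $B_\eta$ sum to zero, which proves Theorem~\ref{th:moments}. The lemma also shows that, for every $\theta$, the rank of $C_t(s,\theta)$ does not depend on the distribution of the noise.

By combining blocks we can replace $\Omega_\eta$ with linear combinations of these probabilities, which play the role of instruments for the latent variables. The next lemma describes the combination that matters.

\begin{lemma}\label{lem:weights}
Let Assumption~\ref{ass:model}(i) hold. Fix $y_0$ and $\bar x\in\R^{K\times T}$, and put $\pi_l=\exp(\bar x_l'\beta_0+\delta_l)$. Let $t=3$ if $\pi_2=\pi_3$, and $t=4$ otherwise. For $j=0,1$ there is a linear combination $w_j$, with constant coefficients, of the $\Omega_\eta$ whose histories begin with $y_0$ and end with $y_{t-1}=j$, such that the following holds. At $Y_0=y_0$ and $X^*=\bar x$, for every value of $A$ and every $k$,
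\begin{equation}\label{eq:weights}
w_0=w_1>0,\qquad
\frac{\partial(w_1-w_0)}{\partial X^*_{kt}}=w_1\,\frac{\beta_{0k}\,(1-g)\,\xi_t}{(1+\xi_t)(1+g\xi_t)}.
\end{equation}
\end{lemma}

The first property gives two groups with the same distribution of the fixed effect and different lagged outcomes. This will identify $\gamma_0$. The second says that the contrast between the groups moves with the true regressor of period $t$, in a direction that does not depend on the fixed effect. This will identify $\beta_0$. The derivative vanishes when there is no state dependence. For $t=3$, the contrast is the comparison of the sequences $(0,1,0)$ and $(1,0,0)$ used by Chamberlain (1985) and Honor\'e and Kyriazidou (2000). Here it serves as an instrument for the moment conditions of later periods.

\section{Identification}\label{sec:id}

\subsection{Identification in the dynamic model}

Our main condition on the latent variables concerns one corner of the support of $X^*$.

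\begin{assumption}\label{ass:corner}
There are $y_0$ with $\Pr(Y_0=y_0)>0$ and $\underline x\in\R^{K\times T}$ such that, conditional on $Y_0=y_0$:
\begin{enumerate}
\item[(i)] $X^*\geq\underline x$ entry by entry. Near $\underline x$, $X^*$ has a density of the form
\[
f(x)\prod_{k,t}(x_{kt}-\underline x_{kt})^{\lambda_{kt}-1},\qquad x>\underline x,
\]
where $\lambda_{kt}>0$ and $f(x)$ has a finite positive limit as $x\to\underline x$.
\item[(ii)] As $x\to\underline x$, the distribution of $A$ given $X^*=x$ converges weakly to a distribution $\Pi$ with at least three support points.
\end{enumerate}
\end{assumption}

Part (i) holds, for example, if $X^*$ has a continuous positive density on a closed rectangle. The corner need not be known. The true regressors need not be serially correlated, and away from the corner their joint distribution with $A$ is unrestricted.

We say that $\theta$ is \emph{rejected} if, for $t=3$ or $t=4$, the matrix $C_t(s,\theta)$ has rank four for almost every $s$. By Theorem~\ref{th:moments}, no structure that satisfies Assumption~\ref{ass:model} with a rejected parameter value can generate the data.

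\begin{theorem}\label{th:id}
Let Assumption~\ref{ass:model} hold and $T\geq6$.
\begin{enumerate}
\item[(a)] Suppose that $X^*$ and $A$ are bounded, or that Assumption~\ref{ass:corner} holds. Then every $\theta$ with $\gamma\neq\gamma_0$ is rejected, so $\gamma_0$ is identified.
\item[(b)] Suppose that Assumption~\ref{ass:corner} holds, $\gamma_0\neq0$ and $\beta_{0k}\neq0$. Then every $\theta$ with $\beta_k\neq\beta_{0k}$ is rejected, so $\beta_{0k}$ is identified.
\item[(c)] Suppose that $K=1$, $\beta_0\neq0$, $\gamma_0\neq0$ and $\E e^{2A}<\infty$, and that the $X_t^*$ are nondegenerate normal variables, independent of each other and of $(Y_0,A)$. Then every $\theta\neq\theta_0$ is rejected.
\end{enumerate}
\end{theorem}

Part (c) shows that a corner is not necessary. It covers the regressor design for which the static linear model with normal errors is not identified (Reiers{\o}l, 1950). The condition $\beta_{0k}\neq0$ is natural, because a regressor without any effect can be indistinguishable from pure noise.

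The proof uses the fact that reweighting the population by $e^{\langle s,X\rangle}$ has the same effect on $(Y,X^*,A)$ as reweighting it by $e^{\langle s,X^*\rangle}$. A large $s$ thus concentrates the true regressors near a point, where Lemma~\ref{lem:weights} applies. Large values of $s$ are needed only in the proof. The minors of $C_t(s,\theta)$ are analytic in $s$, so full rank at one value implies full rank at almost every value, including values arbitrarily close to zero.

Five periods suffice in part (c). They also suffice under Assumption~\ref{ass:corner} if $\underline x_2'\beta_0+\delta_2=\underline x_3'\beta_0+\delta_3$, since the proof then uses only $t=3$. Correctly measured discrete regressors can be added if Assumptions~\ref{ass:model} and~\ref{ass:corner} hold conditional on one of their paths, because their contribution is then part of $\delta$.

\subsection{Failure of identification without state dependence}

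\begin{theorem}\label{th:static}
Let $K=1$. For every $T$ and every $\beta_0\neq0$, there are two structures with $\gamma=0$ that satisfy Assumptions~\ref{ass:model} and~\ref{ass:corner} and generate the same distribution of $(Y,X)$. One has slope $\beta_0$ and i.i.d.\ measurement errors. The other has slope $\beta_0/2$ and no measurement error.
\end{theorem}

\begin{proof}
Let $Y_0=0$ and $\delta=0$, and let $Q$ be a distribution on three points. Take a finite measure $\nu$ with compact support and Laplace transform $\widehat\nu(s)=\int e^{sx}\nu(dx)$. Consider the static model with slope $\beta$ in which the distribution of $(X^*,A)$ is proportional to $Q(d\alpha)\prod_t(1+e^{\beta x_t+\alpha})\,\nu(dx_t)$. The logit denominators cancel, so
\begin{equation}\label{eq:static}
\E\big[1\{Y=y\}\,e^{\langle s,X^*\rangle}\big]\;\propto\;\int e^{\alpha\sum_ty_t}\,Q(d\alpha)\;\prod_{t=1}^T\widehat\nu(s_t+\beta y_t).
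\end{equation}
For the first structure, take $\beta=\beta_0$ and let $\nu$ be uniform on $[0,1]$. Let the $U_t$ be i.i.d.\ with distribution proportional to $\nu_1(du)=e^{\beta_0u/2}\nu(du)$. Passing from $X^*$ to $X$ replaces each factor of the product in \eqref{eq:static} by a constant multiple of
\[
\widehat\nu(s_t+\beta_0y_t)\,\widehat\nu(s_t+\beta_0/2)=\widehat{\nu*\nu_1}\,(s_t+\beta_0y_t/2).
\]
The equality holds for $y_t=0$ and for $y_t=1$. The result is \eqref{eq:static} with slope $\beta_0/2$ and measure $\nu*\nu_1$, which defines the second structure. Assumption~\ref{ass:corner} holds at $\underline x=0$, with $\lambda_{1t}=1$ in the first structure and $\lambda_{1t}=2$ in the second.
\end{proof}

In this example, a conditional logit analysis that ignores the noise is correctly specified and recovers exactly half of the true slope. By Theorem~\ref{th:id}(b), any nonzero amount of state dependence rules this out under Assumption~\ref{ass:corner}.

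\section{Estimation}\label{sec:est}

\subsection{A GMM estimator}

Choose a set $\mathcal T$ of periods and points $s_1,\ldots,s_{K+2}\in\R^{K\times T}$. For each $t\in\mathcal T$ and each $m$, introduce a vector $h^{tm}\in\R^4$ whose first entry is one. Let $\vartheta$ collect $\theta$ and the free entries of these vectors, and let $\vartheta_0$ be the true value given by Theorem~\ref{th:moments}. Stack the functions
\[
e^{\langle s_m,X\rangle}\,H_t\otimes\big[M_t(Y,X,\theta)\,h^{tm}\big]
\]
into a vector $\psi(Y,X,\vartheta)$ with sample mean $\overline\psi(\vartheta)$. The estimator $\widehat\vartheta$ minimizes $\overline\psi(\vartheta)'\,\widehat W\,\overline\psi(\vartheta)$ over a compact set that has $\vartheta_0$ in its interior. The weight matrix $\widehat W$ converges in probability to a positive definite $W$. No deconvolution or smoothing is involved, and for given $\theta$ the objective is quadratic in the remaining parameters.

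We call the system \emph{regular} if $\vartheta_0$ is the only solution of $\E\,\psi(Y,X,\vartheta)=0$ and $J=\E\,\partial\psi(Y,X,\vartheta_0)/\partial\vartheta'$ has full column rank.

\begin{theorem}\label{th:gmm}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(a)] If the system is regular, then with $\Sigma=\mathrm{Var}\,\psi(Y,X,\vartheta_0)$,
\[
\sqrt n\,(\widehat\vartheta-\vartheta_0)\Rightarrow\mathcal N\big(0,\,(J'WJ)^{-1}J'W\Sigma WJ\,(J'WJ)^{-1}\big).
\]
\item[(b)] Suppose that Assumption~\ref{ass:corner} holds, $T\geq6$, $\gamma_0\neq0$, and $\beta_{0k}\neq0$ for all $k$. Then the system with $\mathcal T=\{3,4\}$ is regular for Lebesgue almost every $(s_1,\ldots,s_{K+2})$.
\end{enumerate}
\end{theorem}

The exceptional set in (b) depends on the latent distribution. It is avoided with probability one if the points $s_m$ are drawn once, independently of the data, from a distribution with a density.

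\subsection{Three periods}

Honor\'e and Weidner (2025) show that for $\gamma_0\neq0$ there are no moment conditions free of the fixed effects when $T=2$. Our conditions are available from $T=3$ onwards, where they say that the $4\times4$ matrix $C_1(s,\theta_0)$ is singular. The next theorem shows that this is typically enough. Its notion of a typical distribution follows Hunt, Sauer and Yorke (1992).

\begin{theorem}\label{th:generic}
Fix $T\geq3$, $\beta_0\neq0$, $\gamma_0\neq0$ and $\delta$. Let $\mathcal T=\{1\}$, and let $s_1,\ldots,s_{K+2}$ have distinct vectors of row sums. There is a finite list of values of $(Y_0,X^*,A)$ with the following property. Let $\mu$ be any distribution of $(Y_0,X^*,A)$ under which $X^*$ has finite exponential moments. Add positive point masses to $\mu$ at the listed values and renormalize. For Lebesgue almost every vector of masses, the resulting system is regular under Assumption~\ref{ass:model}, whatever the distribution of $U$.
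\end{theorem}

The masses can be arbitrarily small. Unlike Theorem~\ref{th:gmm}(b), this result does not establish regularity for a particular latent distribution.

\subsection{The average effect of the lagged outcome}

Under the conditions of Theorem~\ref{th:gmm}(b), its proof shows that $C_t(s,\theta_0)$ has rank exactly three for $t\in\{3,4\}$ and almost every $s$. The continuous function $h_t(\cdot)$ is therefore identified. So is the average effect of the lagged outcome on the choice probability in period $t+2$:
\begin{align*}
\E\Big[\frac{g\xi_{t+2}}{1+g\xi_{t+2}}-\frac{\xi_{t+2}}{1+\xi_{t+2}}\Big]
={}&\E\Big[(1-Y_{t+1})Y_{t+2}\big\{g^{Y_t}\,u\,h_{t,1}(0)-1\big\}\Big]\\
&+\E\Big[Y_{t+1}(1-Y_{t+2})\Big\{\frac{g^{1-Y_t}}{u\,h_{t,1}(-\beta_0d_1')}-1\Big\}\Big],
\end{align*}
where $u$ is evaluated at $X$ and $\beta_0$. To see this, integrate out $U$, which turns the two braces into $g^{Y_t}p/q-1$ and $g^{1-Y_t}q/p-1$, and then sum over $(Y_{t+1},Y_{t+2})$. For the corresponding identities without measurement error, see Kitazawa (2022), Aguirregabiria and Carro (2021) and Dano (2023).

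\section{Conclusion}\label{sec:conc}

In the dynamic logit model, one set of moment conditions removes the fixed effects and reduces independent additive noise in the regressors to finitely many constants. We have given primitive conditions under which these moments identify the common parameters and deliver root-$n$ estimation without side information. The lagged outcome, which complicates the treatment of the fixed effects, is what guarantees identification of the slopes under those conditions.

Several questions remain open. We do not know whether six periods, or three support points of the fixed effect, are necessary. Errors that depend on the true regressors, such as misclassification of a binary regressor, are not covered. Our asymptotic results are pointwise, and Theorem~\ref{th:static} suggests that the slopes can be weakly identified when $\gamma_0$ is small. We have not studied the efficient choice of the points $s_m$ or the finite sample behavior of the estimator.

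\appendix

\section{Proofs}

\subsection{Proofs of the lemmas in the main text}

\begin{proof}[\bf Proof of Lemma~\ref{lem:factor}]
Column $i$ of $C_t$ is the mean of a function of $Y$ times $\exp\langle s+\beta d_i',X\rangle$. By independence, it equals the same mean with $X^*$ in place of $X$, multiplied by $G(s+\beta d_i')$. At $x=X^*$, and with $j=y_{t-1}$,
\[
u\,e^{\delta'd_1}=\frac pq\,e^{z_1},\qquad v\,e^{\delta'd_2}=\frac{q}{g^j\xi_t}\,e^{z_2}.
\]
Given $(Y_0,X^*,A)$, the probabilities of the history $\eta$ followed by each pattern are $\Omega_\eta$ times
\begin{align*}
001:&\ \frac{q}{(1+p)(1+q)},& 010:&\ \frac{p}{(1+p)(1+gq)},& 011:&\ \frac{gpq}{(1+p)(1+gq)},\\
100:&\ \frac{g^j\xi_t}{(1+gp)(1+q)},& 101:&\ \frac{g^j\xi_t\,q}{(1+gp)(1+q)},& 110:&\ \frac{g^j\xi_t\,gp}{(1+gp)(1+gq)}.
\end{align*}
Substitute these into $M_t$, and use
\[
c_1+c_2+c_3=\frac{p+q+pq}{(1+p)(1+q)},\qquad b_0+b_1+b_2=\frac{p\,(1+gp+gq)}{(1+gp)(1+gq)}.
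\]
This gives
\begin{equation}\label{eq:cond}
\E\big[1\{Y^{t-1}=\eta\}M_t(Y,X^*,\theta)\mid Y_0,X^*,A\big]\,\mathrm{diag}\big[e^{\delta'd_i}\big]=\Omega_\eta B_\eta,
\end{equation}
and the lemma follows.
\end{proof}

For the next proof, and for later use, define
\[
\phi_l=\xi_l\,\frac{1+\xi_{l+1}}{1+g\xi_{l+1}},\qquad l=1,\ldots,t-1.
\]
Let $\Omega_\circ$ denote $\Omega_\eta$ for $\eta=(y_0,0,\ldots,0)$. Multiplying the transition probabilities gives, on $Y_0=y_0$,
\begin{equation}\label{eq:product}
\Omega_\eta=\Omega_\circ\prod_{l=1}^{t-1}\big(g^{y_{l-1}}\phi_l\big)^{y_l}.
\end{equation}
The linear combinations of the $\Omega_\eta$ are therefore the functions $\Omega_\circ\Psi(\phi_1,\ldots,\phi_{t-1})$ with $\Psi$ multi-affine, that is, affine in each argument. Histories with $y_{t-1}=j$ correspond to monomials of degree $j$ in $\phi_{t-1}$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
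Let $a=e^A$ and $\tau_l=\phi_{l-1}/\pi_{l-1}$. At $X^*=\bar x$,
\begin{equation}\label{eq:tau}
\tau_l=\frac{a(1+\pi_la)}{1+g\pi_la},\qquad\text{so that}\qquad a(1-g\pi_l\tau_l)+a^2\pi_l-\tau_l=0.
\end{equation}
We construct a multi-affine $\Psi=\phi_{t-1}\Psi_1-\Psi_0$, where $\Psi_0$ and $\Psi_1$ depend only on $\phi_1,\ldots,\phi_{t-2}$, such that $\Psi=0$ and $\Psi_1>0$ at $\bar x$ for all $a>0$.

If $\pi_2=\pi_3$, take $\Psi=\tau_3-\tau_2$. Otherwise take
\[
\Psi=\pm\det\begin{pmatrix}
1-g\pi_2\tau_2&\pi_2&\tau_2\\ 1-g\pi_3\tau_3&\pi_3&\tau_3\\ 1-g\pi_4\tau_4&\pi_4&\tau_4
\end{pmatrix},
\]
which vanishes at $\bar x$ by \eqref{eq:tau}. The coefficient of $\tau_4$ in the determinant is obtained by replacing the last row with $(-g\pi_4,0,1)$. Add $a$ times the second column and $-1/a$ times the third column to the first. By \eqref{eq:tau}, the coefficient at $\bar x$ equals
\[
\Big(g\pi_4+\frac1a\Big)\,\pi_2\pi_3\,\Big(\frac{\tau_2}{\pi_2}-\frac{\tau_3}{\pi_3}\Big).
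\]
The ratio $\tau_l/\pi_l=a(\pi_l^{-1}+a)/(1+g\pi_la)$ is strictly decreasing in $\pi_l$. The coefficient therefore has the sign of $\pi_3-\pi_2$ for all $a$, and we choose the sign of $\Psi$ accordingly.

Put $w_0=\Omega_\circ\Psi_0$ and $w_1=\Omega_\circ\phi_{t-1}\Psi_1$. Then $w_0=w_1>0$ at $\bar x$. Among the $\phi_l$, only $\phi_{t-1}$ depends on $X_t^*$. Since $\Psi=0$ at $\bar x$, the derivative of $w_1-w_0=\Omega_\circ\Psi$ there is $w_1\,\partial\log\phi_{t-1}/\partial X^*_{kt}$. This is \eqref{eq:weights}.
\end{proof}

\subsection{Auxiliary results}

For a given $y_0$, let $\E_s$ denote expectation under the distribution of $(X^*,A)$ given $Y_0=y_0$, reweighted by $e^{\langle s,X^*\rangle}$ and normalized. Up to a positive factor, the blocks of $N_t$ whose histories begin with $y_0$ are $\E_s[\Omega_\eta B_\eta]$. By \eqref{eq:cond}, their integrands are continuous and bounded by $c\,e^{c\|X^*\|}$ for some constant $c$.

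We can write
\[
B_\eta=\big(L,\ e^{-\Delta'X_t^*-\Gamma y_{t-1}}R\big),
\]
where the $2\times2$ matrices $L$ and $R$ depend only on $\theta$ and $(X^*_{t+1},X^*_{t+2},A)$. Their sign patterns are $\left(\begin{smallmatrix}-&+\\+&+\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$. Averages $\bar L$ and $\bar R$ with positive weights have the same signs, and hence negative determinants. Thus
\begin{equation}\label{eq:LR}
\det\begin{pmatrix}\bar L&\bar R\\ \bar L&\kappa\bar R\end{pmatrix}=(\kappa-1)^2\det\bar L\,\det\bar R\neq0\qquad\text{if }\kappa\neq1.
\end{equation}

Under Assumption~\ref{ass:corner} we take $\underline x=0$. This loses nothing, since $\underline x$ can be moved into $U$ and $\delta$ without changing $\theta_0$, $h_t$ or the observables.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{ass:model} and~\ref{ass:corner} hold with $\underline x=0$. Fix $(k,t)$, and let $s^r$ have the entry $-r$ in position $(k,t)$ and $-r^2$ elsewhere. Let $F_r(\tilde x,\alpha)$ be continuous functions that converge locally uniformly to $F$ as $r\to\infty$, with $|F_r(\tilde x,\alpha)|\leq c(1+\|\tilde x\|)^2e^{c\|\tilde x\|/r}$. Then
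\[
\E_{s^r}F_r(rX^*,A)\to\int\E\,F(V\mathbf E_{kt},\alpha)\,\Pi(d\alpha).
\]
Here $\mathbf E_{kt}$ has a one in position $(k,t)$ and zeros elsewhere, and $V$ is a gamma variable with shape $\lambda=\lambda_{kt}$, so that $\E V=\lambda$ and $\E V^2=\lambda(\lambda+1)$.
\end{lemma}

\begin{proof}
Choose a cube $[0,\epsilon]^{KT}$ on which the density formula holds and $f$ is bounded. On the cube, rescale entry $(k,t)$ by $r$ and the other entries by $r^2$. By dominated convergence, the contribution of the cube to the normalizing constant is asymptotic to a positive multiple of a power of $r$. Likewise, the rescaled entries converge in distribution to independent gamma variables, and their moments of every order remain bounded. By Assumption~\ref{ass:corner}(ii), $A$ converges jointly with them to an independent draw from $\Pi$. In particular, the entries of $rX^*$ other than $(k,t)$ tend to zero. The moment bounds make $F_r$ uniformly integrable on the cube.

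Outside the cube, $e^{\langle s^r,X^*\rangle}\leq e^{-r\epsilon}$ for $r\geq1$. Since $X^*$ has finite exponential moments, this region contributes nothing to the limit.
\end{proof}

\begin{lemma}\label{lem:three}
Let $g\neq1$ and $t\geq3$, fix the value of $X^*$, and let $A$ have a distribution $\Pi$ with at least three support points. The vectors $\int\Omega_\circ\Psi(\phi_1,\phi_2)\,(c_1,c_2,c_3)\,d\Pi$, for multi-affine $\Psi$, span $\R^3$.
\end{lemma}

\begin{proof}
Let $(\kappa_1,\kappa_2,\kappa_3)\neq0$, and write $p=\pi a$ and $q=\pi'a$ with $a=e^A$. Then $\sum_i\kappa_ic_i$ is a positive function times
\[
P(a)=\kappa_1\pi(1+g\pi a)+\pi'(1+\pi a)(\kappa_2+\kappa_3g\pi a).
\]
This polynomial is not zero. Otherwise $a=-1/\pi$ would give $\kappa_1=0$, and then $\kappa_2=\kappa_3=0$. Let $a_1,\ldots,a_m$, with $m\leq2$, be the points of $(0,\infty)$ at which $P$ changes sign.

Each $\phi_l$ is strictly increasing in $a$, because
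\[
\frac{\partial\log\phi_l}{\partial\log a}=1+\frac{\xi_{l+1}}{1+\xi_{l+1}}-\frac{g\xi_{l+1}}{1+g\xi_{l+1}}>0.
\]
Take $\Psi=\prod_{l\leq m}[\phi_l-\phi_l(a_l)]$. Then $\Psi P$ does not change sign and has at most two zeros, so $\int\Omega_\circ\Psi\sum_i\kappa_ic_i\,d\Pi\neq0$. No nonzero vector is therefore orthogonal to all the vectors in the lemma.
\end{proof}

The last lemma is a dimension count of the kind used by Sontag (2002).

\begin{lemma}\label{lem:dim}
Let $\mathcal O\subset\R^d$ be open, and let $f_1,\ldots,f_{d+1}:\R^{\ell}\times\mathcal O\to\R$ be real analytic. Suppose that $f_m(\cdot,\theta)$ is not identically zero for any $m$ and any $\theta$. Then for almost every $(\zeta_1,\ldots,\zeta_{d+1})$, there is no $\theta\in\mathcal O$ with $f_m(\zeta_m,\theta)=0$ for all $m$.
\end{lemma}

\begin{proof}
At a zero $(\zeta,\theta)$ of $f_m$, take a nonvanishing partial derivative in $\zeta$ of smallest order. Omitting one differentiation gives a function that vanishes at this point and has a nonzero derivative in one coordinate of $\zeta$. By the implicit function theorem, the zero set of $f_m$ is thus covered by countably many graphs, on each of which one coordinate of $\zeta$ is a smooth function of $\theta$ and the other coordinates. The exceptional tuples are then covered by countably many smooth images of open sets of dimension $(d+1)(\ell-1)+d<(d+1)\ell$. Such images have measure zero.
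\end{proof}

\subsection{Proof of Theorem~\ref{th:id}}

The entries of $N_t(s,\theta)$ are real analytic in $(s,\theta)$. By Lemma~\ref{lem:factor}, it suffices to find one $s$ at which $N_t(s,\theta)$ has rank four. For this, it is enough that rank four is attained by a limit of matrices obtained from $N_t$ through linear combinations of rows and of columns.

\medskip\noindent\emph{Part (a).}
Suppose first that $X^*$ and $A$ are bounded, and fix a value $y_0$ of positive probability. Let $\bar x$ be a point of largest Euclidean norm in the support of $X^*$ given $Y_0=y_0$. It is the unique maximizer of $\langle\bar x,\cdot\rangle$ on that support. Under $\E_{r\bar x}$, the variable $X^*$ therefore converges in probability to $\bar x$ as $r\to\infty$, and the distribution of $A$ converges along a subsequence. Under Assumption~\ref{ass:corner}, Lemma~\ref{lem:local} gives the same kind of limit with $\bar x=0$.

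In both cases the blocks of $N_t$ converge to those of a population with $X^*=\bar x$. Take $t$, $w_0$ and $w_1$ from Lemma~\ref{lem:weights}. Since $w_0=w_1>0$, the two combinations of limiting blocks have the forms $(\bar L,\bar R)$ and $(\bar L,e^{-\Gamma}\bar R)$. For $\Gamma\neq0$, they have rank four by \eqref{eq:LR}.

\medskip\noindent\emph{Part (b).}
By part (a), we may assume $\Gamma=0$ and $\Delta_k\neq0$. Then $B_\eta$ does not depend on $\eta$. Take $t$, $w_0$ and $w_1$ from Lemma~\ref{lem:weights} with $\bar x=0$. Keep the first row of each block, drop column 0, and append the sum of all four columns. For any linear combination $w$ of the $\Omega_\eta$, we obtain the row
\begin{equation}\label{eq:row}
\E_s\Big[w\,\Big(c_1e^{z_1},\ c_2e^{z_2},\ c_3e^{z_3},\ \sum_{i=1}^3c_i(e^{z_i}-1)\Big)\Big].
\end{equation}
Let $s=s^r$ and multiply the last column by $r$. We use the weights $w=\Omega_\circ\Psi(\phi_1,\phi_2)$, which are available by \eqref{eq:product}, and the weight $w=r(w_1-w_0)$.

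The function $w_1-w_0$ vanishes at $X^*=0$. As a combination of products of logit probabilities, it has uniformly bounded first and second derivatives in $X^*$. Hence Lemma~\ref{lem:local} applies to all these rows. Let $\dot w(A)$ be the derivative in \eqref{eq:weights}. At $rX^*=V\mathbf E_{kt}$ we have
\[
r(w_1-w_0)\to\dot w\,V,\qquad rz_1=0,\qquad rz_2=rz_3=-\Delta_kV.
\]
With all functions evaluated at $X^*=0$, the limiting rows are therefore
\begin{align}
&\int\Omega_\circ\Psi\;\big(c_1,\ c_2,\ c_3,\ -\Delta_k\lambda\,(c_2+c_3)\big)\,d\Pi,\label{eq:lim1}\\
&\lambda\int\dot w\;\big(c_1,\ c_2,\ c_3,\ -\Delta_k(\lambda+1)(c_2+c_3)\big)\,d\Pi.\label{eq:lim2}
\end{align}
Add $\Delta_k\lambda$ times the sum of the two middle columns to the last column. The last entry of every row \eqref{eq:lim1} becomes zero, and that of \eqref{eq:lim2} becomes
\[
-\Delta_k\lambda\int\dot w\,(c_2+c_3)\,d\Pi.
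\]
This is not zero, because $\dot w$ has the strict sign of $\beta_{0k}(1-g)$ for all $A$. The rows \eqref{eq:lim1} have rank three by Lemma~\ref{lem:three}, so the limit has rank four.

\medskip\noindent\emph{Part (c).}
Let $t=3$ and $a=e^A$, and fix a value $y_0$ of positive probability. Reweighting a normal variable exponentially shifts its mean. By the choice of $s$, we can thus replace $\xi_l$ by $\epsilon_l\xi_l$ for $l=1,2,3$, with arbitrary $\epsilon_l>0$. The only other effect is a rescaling of the last two columns.

Divide the blocks for $(y_1,y_2)=(1,0)$, $(0,1)$ and $(1,1)$ by $\epsilon_1$, $\epsilon_2$ and $\epsilon_1\epsilon_2$, respectively. Let $\epsilon_1,\epsilon_2\to0$ and integrate out $X_1^*$ and $X_2^*$. By dominated convergence, the limits are positive multiples of the blocks with weights
\[
\frac{a}{1+\epsilon_3\xi_3},\qquad\frac{a}{1+g\epsilon_3\xi_3},\qquad\frac{a^2}{1+g\epsilon_3\xi_3}.
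\]
Now let $\epsilon_3\to0$. If $\Gamma\neq0$, the first two blocks converge to the matrix in \eqref{eq:LR} with $\kappa=e^{-\Gamma}$. If $\Gamma=0$, their difference divided by $(g-1)\epsilon_3$ converges to the block with weight $a\xi_3$, which is proportional to $a^2e^{\beta_0X_3^*}$. The third block converges to the one with weight $a^2$. Since $X_3^*$ is independent of $(A,L,R)$, these two limits give, after a rescaling of rows, the matrix in \eqref{eq:LR} with $\kappa=\exp[-\Delta\beta_0\mathrm{Var}(X_3^*)]\neq1$. \qed

\subsection{Proof of Theorem~\ref{th:gmm}}

\emph{Part (a).}
The function $\psi$ is smooth in $\vartheta$. On compact parameter sets, $\psi$ and its derivative are bounded by $c\,e^{c\|X\|}$, which is square integrable. The solution $\vartheta_0$ is unique and interior, and $J'WJ$ is nonsingular. These are the conditions for consistency and asymptotic normality of GMM in Theorems 2.6 and 3.4 of Newey and McFadden (1994).

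\medskip\noindent\emph{Part (b).}
For a direction $\dot\theta=(\Delta,\Gamma)$, let $D_t(s,\dot\theta)$ consist of columns $1,2,3$ of $N_t(s,\theta_0)$, followed by the derivative of the row sums of $N_t(s,\theta)$ at $\theta_0$ in the direction $\dot\theta$. We first show that the system is regular if the following conditions hold.
\begin{enumerate}
\item[(R1)] For each $\theta\neq\theta_0$, some $N_t(s_m,\theta)$ has rank four.
\item[(R2)] Columns $1,2,3$ of every $N_t(s_m,\theta_0)$ are linearly independent.
\item[(R3)] For each $\dot\theta\neq0$, some $D_t(s_m,\dot\theta)$ has rank four.
\end{enumerate}
Here $t$ ranges over $\mathcal T$. By Lemma~\ref{lem:factor}, (R1) determines $\theta$, and (R2) then determines each $h^{tm}$. Next, differentiate $C_t(s_m,\theta)h^{tm}$ using Lemma~\ref{lem:factor}. The derivative is $G(s_m)$ times the last column of $D_t(s_m,\dot\theta)$, plus a combination of its first three columns. A null vector of $J$ thus has $\dot\theta=0$ by (R3), and its other entries vanish by (R2).

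It remains to verify the three conditions for almost every choice of the $s_m$.

For (R1), apply Lemma~\ref{lem:dim} to $\sum_{t\in\{3,4\}}\det(N_t'N_t)$ with $\mathcal O=\R^{K+1}\setminus\{\theta_0\}$. Its hypothesis holds by Theorem~\ref{th:id}(a) and (b).

For (R2), Lemmas~\ref{lem:local} and~\ref{lem:three} show that the three columns are independent at $s^r$ for large $r$, both for $t=3$ and for $t=4$. By analyticity, they are independent for almost every $s$.

For (R3), we apply Lemma~\ref{lem:dim} to $\sum_{t\in\{3,4\}}\det(D_t'D_t)$ with $\mathcal O=\R^{K+1}\setminus\{0\}$. For each $\dot\theta\neq0$, we must find $t$ and $s$ at which $D_t$ has rank four. Take $t$, $w_0$ and $w_1$ from Lemma~\ref{lem:weights} with $\bar x=0$. The first row of block $\eta$ of $D_t$ is proportional to
\begin{equation}\label{eq:Drow}
\E_s\Big[\Omega_\eta\Big(c_1,\ c_2,\ c_3,\ \sum_{i=1}^3c_iz_i\Big)\Big].
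\end{equation}
If $\Gamma=0$, choose $k$ with $\Delta_k\neq0$. The operations applied to \eqref{eq:row} give the same limits \eqref{eq:lim1} and \eqref{eq:lim2}, which have rank four. If $\Gamma\neq0$, take the limit of \eqref{eq:Drow} along $s^r$ without rescaling. At $X^*=0$, the sum $\sum_ic_iz_i$ equals $\Gamma c_3$ when $y_{t-1}=0$, and $-\Gamma c_2$ when $y_{t-1}=1$. The difference between the limiting rows for $w_0$ and $w_1$ is therefore
\[
\Big(0,\ 0,\ 0,\ \Gamma\int w_0\,(c_2+c_3)\,d\Pi\Big)\neq0.
\]
The first three columns of the limit are independent by Lemma~\ref{lem:three}, so the rank is again four. \qed

\subsection{Proof of Theorem~\ref{th:generic}}

We verify (R1)--(R3), which do not involve $U$. The $4\times4$ matrices $N_1$ and $D_1$ are linear in the latent distribution, so its normalization can be ignored. For a point $\omega=(y_0,x,\alpha)$, let $N^\omega(\theta)$ and $D^\omega(\dot\theta)$ be these matrices for a unit mass at $\omega$ and $s=0$.

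\medskip\noindent\emph{Step 1: the six functions $c_1,c_2,c_3,b_0,b_1,b_2$ of $(p,q)$ are linearly independent.}
Suppose that $\sum_i\kappa_ic_i=\sum_i\kappa_i'b_i$. As functions of $q$, both sides are bounded at infinity. Their only possible poles are $-1$ and $-1/g$, respectively, so both are constant in $q$. Comparing $q=0$ with $q\to\infty$ on the left gives
\[
\frac{\kappa_1p}{1+p}=\frac{\kappa_2+\kappa_3gp}{1+gp}.
\]
Since $g\neq1$, this forces $\kappa=0$. On the right, $q=0$ then gives $\kappa_0'=\kappa_1'=0$, and $\kappa_2'=0$ follows.

Since $\beta_0\neq0$, every pair $(p,q)$ of positive numbers is attainable. We can therefore choose a set $\mathcal P$ of six values of $(x_2,x_3,\alpha)$ at which the vectors of these six functions are linearly independent. Let $\mathcal Z$ consist of all points with $y_0\in\{0,1\}$, with $x_1$ equal to zero or to a unit coordinate vector, with $(x_2,x_3,\alpha)\in\mathcal P$, and with $x_l=0$ for $l>3$.

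\medskip\noindent\emph{Step 2: for $\theta\neq\theta_0$ and $\dot\theta\neq0$, the spans of $\{N^\omega(\theta)\}_{\omega\in\mathcal Z}$ and $\{D^\omega(\dot\theta)\}_{\omega\in\mathcal Z}$ contain nonsingular matrices.}
For $N$, choose an admissible $x_1$ with $\Delta'x_1+\Gamma\neq0$. Combine the point that has $y_0=0$ and first regressor zero with the point that has $y_0=1$ and first regressor $x_1$, using the same element of $\mathcal P$. After a rescaling of the two blocks, this is the matrix in \eqref{eq:LR} with $\kappa=e^{-\Delta'x_1-\Gamma}$.

For $D$, again use first regressor zero when $y_0=0$, and $x_1$ when $y_0=1$. The positive factor $\Omega_\eta$ can be absorbed into the coefficients. The first three entries of the two rows of a block are then $(c_1,c_2,c_3)$ and $(b_1,b_2,-b_0-b_1-b_2)$. By Step 1, combinations over $\mathcal P$ can give these six entries any values. Using \eqref{eq:Drow} for the last column, we can thus obtain
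\[
\begin{pmatrix}
0&1&0&\Delta'\chi_0\\ 1&0&0&*\\ 0&1&0&\Delta'(\chi_1-x_1)-\Gamma\\ 0&0&1&*
\end{pmatrix},
\]
where $\chi_0,\chi_1\in\R^K$ do not depend on $x_1$. The determinant is $\pm[\Delta'(\chi_1-\chi_0-x_1)-\Gamma]$, which is nonzero for some admissible $x_1$.

\medskip\noindent\emph{Step 3: perturbation.}
Let $\bar s_m\in\R^K$ be the vector of row sums of $s_m$. Distinct exponential functions are linearly independent, so there are $\rho_1,\ldots,\rho_{K+2}\in\R^K$ for which the matrix $[e^{\rho_i'\bar s_m}]$ is nonsingular. For $\omega=(y_0,x,\alpha)\in\mathcal Z$ and each $i$, form a new point by adding $\rho_i$ to every $x_l$ and subtracting $\rho_i'\beta_0$ from $\alpha$. This changes neither the $\xi_l$ nor $z_1,z_2,z_3$. The new points are the list in the theorem.

With masses $\epsilon_{\omega i}$ on these points,
\[
N_1(s_m,\theta)=N_1^\mu(s_m,\theta)+\sum_{\omega\in\mathcal Z}\zeta_{m\omega}N^\omega(\theta),\qquad
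\zeta_{m\omega}=e^{\langle s_m,x\rangle}\sum_i\epsilon_{\omega i}\,e^{\rho_i'\bar s_m},
\]
where $N_1^\mu$ is the contribution of $\mu$. The same formula holds for $D_1$. The map from the masses to $(\zeta_1,\ldots,\zeta_{K+2})$ is a linear bijection.

The determinants of $N_1(s_m,\theta)$ and $D_1(s_m,\dot\theta)$ are polynomials in $\zeta_m$, with coefficients that are analytic in $\theta$ and $\dot\theta$. By Step 2, their homogeneous parts of degree four are nonzero for all $\theta\neq\theta_0$ and $\dot\theta\neq0$. Lemma~\ref{lem:dim} gives (R1) and (R3) for almost all masses. Finally, for one fixed $\dot\theta\neq0$, all the matrices $D_1(s_m,\dot\theta)$ are nonsingular for almost all masses, which gives (R2). \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aguirregabiria, V., and J. M. Carro (2021): ``Identification of Average Marginal Effects in Fixed Effects Dynamic Discrete Choice Models,'' arXiv:2107.06141.

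Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

Chamberlain, G. (1985): ``Heterogeneity, Omitted Variable Bias, and Duration Dependence,'' in \emph{Longitudinal Analysis of Labor Market Data}, ed.\ by J. J. Heckman and B. Singer. Cambridge University Press.

Dano, K. (2023): ``Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models,'' arXiv:2303.00083.

Dano, K., B. E. Honor\'e, and M. Weidner (2026): ``Dynamic Panel Multinomial Logit Models,'' arXiv:2610.17104.

Dobronyi, C., J. Gu, and K. Kim (2021): ``Identification of Dynamic Panel Logit Models with Fixed Effects,'' arXiv:2104.04590.

Griliches, Z., and J. A. Hausman (1986): ``Errors in Variables in Panel Data,'' \emph{Journal of Econometrics}, 31, 93--118.

Heckman, J. J. (1981): ``Heterogeneity and State Dependence,'' in \emph{Studies in Labor Markets}, ed.\ by S. Rosen. University of Chicago Press.

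Honor\'e, B. E., and E. Kyriazidou (2000): ``Panel Data Discrete Choice Models with Lagged Dependent Variables,'' \emph{Econometrica}, 68, 839--874.

Honor\'e, B. E., and M. Weidner (2025): ``Moment Conditions for Dynamic Panel Logit Models with Fixed Effects,'' \emph{Review of Economic Studies}; arXiv:2005.05942.

Huang, Y., and C. Y. Wang (2001): ``Consistent Functional Methods for Logistic Regression with Errors in Covariates,'' \emph{Journal of the American Statistical Association}, 96, 1469--1482.

Hunt, B. R., T. Sauer, and J. A. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27, 217--238.

Kitazawa, Y. (2022): ``Transformations and Moment Conditions for Dynamic Fixed Effects Logit Models,'' \emph{Journal of Econometrics}, 229, 350--362.

Kitazawa, Y. (2026): ``Linear Estimations of Dynamic Fixed Effects Logit Models Only with Time Effects,'' arXiv:2604.24150.

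McShane, L. M., D. N. Midthune, J. F. Dorgan, L. S. Freedman, and R. J. Carroll (2001): ``Covariate Measurement Error Adjustment for Matched Case-Control Studies,'' \emph{Biometrics}, 57, 62--73.

Newey, W. K., and D. McFadden (1994): ``Large Sample Estimation and Hypothesis Testing,'' in \emph{Handbook of Econometrics}, vol.\ 4, 2111--2245. Elsevier.

Reiers{\o}l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18, 375--389.

Schennach, S. M., and Y. Hu (2013): ``Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information,'' \emph{Journal of the American Statistical Association}, 108, 177--186.

Sontag, E. D. (2002): ``For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification,'' \emph{Journal of Nonlinear Science}, 12, 553--583.

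Stefanski, L. A., and R. J. Carroll (1987): ``Conditional Scores and Optimal Scores for Generalized Linear Measurement-Error Models,'' \emph{Biometrika}, 74, 703--716.

Wilhelm, D. (2015): ``Identification and Estimation of Nonparametric Panel Data Regressions with Measurement Error,'' cemmap working paper CWP34/15.
\par}

\end{document}
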